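# ORDER-ONLY IMPLICIT IMITATION: A UNIVERSAL CRITICAL TEMPERATURE FOR FOLLOWING A MENTOR ACROSS EMBODIMENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Mentor-Baseline Implicit Imitation Learning (MB-I2L) guides an observer with two features of one mentor trajectory: its returns and the order of its states. We ask whether the order is enough. We give every mentor state the same baseline $b$, remove all environment reward, and train a soft actor-critic observer on its own data with the sampled MB-I2L increment, clipped at $c$. We solve this model in a long-horizon limit for every finite, irreducible, deterministic body that diffuses without drift under random actions. There is a sharp critical entropy temperature $\alpha_c=2\Lambda\min(b,c)$, where $\Lambda\ge1$ for every body and $\Lambda=1$ for every reversible body. Above $\alpha_c$, all self-consistent policies are diffusive. Below it, all of them follow the mentor at a positive speed, which we compute and which scales as $(1-\gamma)^{3/2}$. Both parts of the bridge construction are needed. Without the forward-progress rule the policy stays uniform, and with bridges truncated to any fixed length no temperature works for all bodies.

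## 1 Introduction

An agent that watches a differently built agent cannot copy its actions, and it has little reason to trust its values. The order in which the other agent visited places is more likely to survive a change of body. MB-I2L (Anonymous, 2026) uses both values and order. It takes the mentor's return-to-go as a baseline and raises the observer's critic targets toward it along *bridges*. A bridge is a stretch of experience that ends when the observer reaches a later mentor state than any it has reached in the episode.

MB-I2L lets a ball guide a simulated ant through a maze. Its theory bounds the harm that optimistic baselines can do under a fixed behavior policy, but does not say when they produce motion or why this should work across bodies. The role of order is also unclear, since dropping the forward-progress rule made little difference in the reported PointMaze ablation.

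We isolate order by making the baseline constant. This case arises whenever the mentor's rewards are unknown. It is also the local picture along a very long mentor trajectory, where a bounded monotone baseline has almost no slope. The observer then has no value gradient to climb. Its critic is never told which bridge is in progress, so it cannot tell new ground from old either.

Nevertheless, the observer moves. Records of progress raise some actions more than others, which creates drift, and drift creates more records. We compute the gain of this loop and find that the body's diffusivity cancels from it. We make three contributions.

- We prove a sharp transition between diffusion and steady progress, and give the limiting behavior of every self-consistent policy on both sides (Theorem 1). The threshold $2\min(b,c)$ is sufficient for all bodies and exact for reversible ones. Progress persists at arbitrarily low temperatures and clipping levels (Theorem 2).
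- We identify the reward that bridges implicitly construct (Proposition 1). For a reversible body it is, to leading order, a survival bonus plus a forward-velocity reward plus a shaping term.
- We show that refitting from the uniform policy amplifies drift geometrically (Corollary 1), and that the forward-progress rule and long bridges are both necessary (Proposition 2).

## 2 Preliminaries

### 2.1 Observer Bodies

A *body* has a finite set $\mathcal U$ of postures and $A$ actions. Each pair $x=(u,a)$ determines a next posture $u'$ and an integer displacement $d(x)$. The position starts at $X_0=0$ and evolves by $X_{t+1}=X_t+d(x_t)$. Postures may encode joint configurations, velocities, or location within one period of a periodic maze.

For a policy $\beta(a\mid u)>0$, let $\mu_\beta$ be the stationary law of $x_t$ and let $v_\beta=\mu_\beta(d)$ be the *drift*. Let $\pi_0$ be the uniform policy. We assume throughout that, under $\pi_0$, the posture chain is irreducible, the drift is zero, and the diffusivity $\sigma^2=\lim_n \mathbb E X_n^2/n$ is positive. Write $\langle f,g\rangle=\mu_{\pi_0}(fg)$.

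Let $\chi(x)=d(x)+h(u')-h(u)$, with $h$ chosen so that $\sum_a\chi(u,a)=0$ for every $u$. This is the advantage of $x$ for long-run displacement, and $\sigma^2=\langle\chi,\chi\rangle$. There is a unique function $k(u)$ such that $\psi=\chi+k$ satisfies

$$\langle\psi,1\rangle=0,\qquad \langle\psi,f(u')-f(u)\rangle=0\quad\text{for all } f:\mathcal U\to\mathbb R \tag{1}$$

(Appendix A). Since $\chi$ is orthogonal to functions of $u$,

$$\Lambda:=\frac{\langle\psi,\psi\rangle}{\sigma^2}=1+\frac{\langle k,k\rangle}{\sigma^2}\ge1. \tag{2}$$

A body is *reversible* if its moves can be paired with their inverses. That is, there is an involution $x\mapsto\bar x$ such that $\bar x$ leads from $u'$ to $u$ and $d(\bar x)=-d(x)$. Every reversible body has $k=0$ and $\Lambda=1$ (Appendix A).

### 2.2 Flat Mentors and Bridges

The mentor visits positions $0,1,2,\dots$ and ends beyond the observer's reach. Each observer state is assigned to the nearest mentor state by position alone. Every mentor state has baseline $b>0$. The observer receives no environment reward, and each episode lasts $n\ge|\mathcal U|$ steps from a fixed posture.

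The bridge in progress at time $t$ starts from the mentor state with index $M_t=\max_{s\le t}X_s$. It is completed at the next record. Its remaining length is

$$D_t=\min\{j\ge1: t+j\le n,\ X_{t+j}>M_t\},$$

with $D_t=\infty$ if there is no such $j$. We call $m_\beta=\mathbb E_\beta M_n/n$ the *record rate*.

## 3 Order-Only Implicit Imitation

We first write down the equations of MB-I2L in this setting. We then state the transition and describe the mechanism behind it. All proofs are in Appendix B.

### 3.1 Self-Consistent Baseline Injection

**Critic and actor.** The critic is a table $Q(u,a)$, so it sees neither $X_t$ nor $M_t$. As in soft actor-critic (SAC; Haarnoja et al., 2018) with temperature $\alpha>0$ and discount $\gamma=1-\varepsilon$, set

$$V(u)=\alpha\log\sum_a e^{Q(u,a)/\alpha},\qquad \pi(a\mid u)=e^{(Q(u,a)-V(u))/\alpha}. \tag{3}$$

The SAC target of a transition is then $\gamma V(u')$, whichever next action is sampled.

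**Sampled increment.** MB-I2L compares this target with $b\gamma^{D_t}+\gamma\mathcal H(u')$, where $\mathcal H$ is the current actor's discounted entropy-to-go (Anonymous, 2026, Eqs. 9–11). With $W=V-\mathcal H$ and clipping level $c\in(0,\infty]$, the increment added to the target is

$$L_t=\phi\big(b\gamma^{D_t}-\gamma W(u_{t+1})\big),\qquad \phi(y)=\min(y_+,c), \tag{4}$$

and $L_t=0$ when $D_t=\infty$. Least squares on unlimited replay data from a behavior policy $\beta$ gives

$$Q(x)=\zeta(x)+\gamma V(u'),\qquad \zeta(x)=\frac{\mathbb E_\beta\sum_{t<n}L_t\mathbf 1\{x_t=x\}}{\mathbb E_\beta\sum_{t<n}\mathbf 1\{x_t=x\}}. \tag{5}$$

Thus $\pi$ is soft-optimal for the reward $\zeta$. Subtracting the Bellman equation for $\mathcal H$ gives

$$W(u)=\sum_a\pi(a\mid u)\big(\zeta(u,a)+\gamma W(u')\big). \tag{6}$$

We say that $\pi$ is *fitted to* $\beta$ if (3)–(6) hold, and that it is *self-consistent* if it is fitted to itself. In either case the equations define a continuous map of $\zeta\in[0,b]^{|\mathcal U|A}$ into the same cube. Solutions therefore exist by Brouwer's theorem.

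### 3.2 The Critical Temperature

Define

$$\boxed{\ \alpha_c=2\Lambda\min(b,c).\ }$$

In the *long-horizon limit*, the body and $\alpha,b,c$ are fixed while $\varepsilon\to0$ and $n\varepsilon^3\to\infty$. Let $B$ be a standard Brownian motion and let $z_0=\mathbb E|B_1|$.

**Theorem 1 (Sharp transition).** *In the long-horizon limit, every sequence of self-consistent policies behaves as follows.*

*(i) If $\alpha>\alpha_c$, then $X_n/(\sigma\sqrt n)$ converges in law to a normal variable with variance 1 and mean $\lambda$, where $\lambda$ is the unique solution of*

$$\lambda=\frac{\alpha_c}{\alpha}\,\mathbb E\max_{0\le s\le1}(B_s+\lambda s).$$

*(ii) If $\alpha<\alpha_c$, then, with $w=b-\alpha/(2\Lambda)$,*

$$\frac{X_n}{n\,\sigma\,(1-\gamma)^{3/2}}\ \longrightarrow\ \frac{w}{2z_0\int_0^\infty(be^{-y^2}-w)_+\,dy}\qquad\text{in }L^2 .$$

All reversible bodies thus share one critical temperature. Below it, the body affects the limiting speed only through $\sigma$. For other bodies the critical temperature is at least as high.

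Clipping affects the threshold but does not appear in the speed. As $\alpha\uparrow\alpha_c$, the constant in (ii) tends to zero if $c\ge b$. If $c<b$ it tends to a positive number, so clipping makes the transition discontinuous.

In practice $\alpha$ and $c$ may be as small as $1-\gamma$ or smaller. The next result covers that range.

**Theorem 2 (Progress at all lower temperatures).** *For every body and every $\delta\in(0,1)$, there is $\gamma_0<1$ with the following property. For all $\gamma\in[\gamma_0,1)$, all $b,c>0$ and all $0<\alpha\le(1-\delta)\alpha_c$,*

$$\liminf_{n\to\infty}\ \inf_{\pi\ \text{self-consistent}}\ \frac{\mathbb E_\pi X_n}{n}>0 .$$

### 3.3 The Reward That Bridges Construct

**Proposition 1 (Implicit reward).** *In the long-horizon limit, let $\pi$ be fitted to $\beta$. Assume either that $\beta=\pi$, or that $\beta-\pi_0=O(\varepsilon)$ and $v_\beta\ge0$. Every subsequence has a further subsequence on which $W$ tends to a constant $w\in[0,b]$. Along it, with $m=m_\beta$ and $\bar\zeta=n^{-1}\mathbb E_\beta\sum_{t<n}L_t$, we have $m=\Omega(n^{-1/2})$ and*

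$$\zeta(x)=\bar\zeta+\frac{2\phi(b-w)}{\sigma^2}\,m\,\psi(x)+o(m), \tag{7}$$

$$v_\pi=\Big(\frac{2\Lambda\,\phi(b-w)}{\alpha}+o(1)\Big)m, \tag{8}$$

$$w+o(1)=\frac{m}{\sigma\varepsilon^{3/2}}\Big(2z_0\int_0^\infty\phi(be^{-y^2}-w)\,dy+o(1)\Big). \tag{9}$$

**Interpretation of the reward.** For a reversible body, $\psi=d+h(u')-h(u)$. The reward (7) then consists of a constant, a multiple of the forward displacement, and a potential difference (cf. Ng et al., 1999). The first two are the usual ingredients of a hand-designed locomotion reward.

**Interpretation of the threshold.** A sluggish body responds weakly to a velocity reward, in proportion to $\sigma^2/\alpha$. It also spends many steps in each bridge, so by (7) each unit of progress generates a reward proportional to $1/\sigma^2$. These factors cancel in (8).

The factor 2 comes from long excursions behind the record. Their final climb is credited, while their descent lies too far in the past. On average this adds one more unit of credited displacement per unit of progress.

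Finally, mean displacement cannot exceed the mean record. If the gain in (8) exceeds 1 at $w=0$, the critic must rise until the gain equals 1. Equation (9) gives the speed needed to hold it there.

## 4 Related Work

**Lower bounds in critic targets.** Bridges, the forward-progress rule and the target (4) are due to Anonymous (2026), the closest work to ours. That method is related to self-imitation learning (Oh et al., 2018) and Monte Carlo augmented targets (Wilcox et al., 2022). Existing analyses of such targets bound fixed-point bias and contraction (Tang, 2020), performance loss (Hu et al., 2021; Anonymous, 2026), or spurious penalties caused by noise (Abraham et al., 2026). To our knowledge, none shows that the increments produce progress before any reward is found. Fixed points weighted by their own policy's distribution were studied for state aggregation by Van Roy (2006).

**Learning from temporal order.** Rank2Reward (Yang et al., 2024), ORCA (Huey et al., 2025) and Rank-Then-Act (Maksyuta et al., 2026) turn the order of demonstration frames into explicit rewards. Nichol et al. (2018) reward increases in the furthest position reached. The idea that order can guide learning is therefore established. Our contribution is an exact threshold and speed, over a class of embodiments, for a method that has no explicit progress reward.

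**Ratchets and linear response.** Rectifying diffusion by locking in forward fluctuations is the principle of the Brownian ratchet (Peskin et al., 1993). Here nothing blocks backward motion, and the record acts only through the training data. Lemma 1 is a discounted control version of the Einstein relation (Lebowitz & Rost, 1994). We also use the standard martingale decomposition of additive functionals (see Kipnis & Varadhan, 1986). The main technical step is the estimate for windows before records in Lemma 3.

## 5 Learning Dynamics and Ablations

We address three further questions by proof.

- **Q1.** Does an observer that starts from random actions begin to move?
- **Q2.** Is the forward-progress rule needed?
- **Q3.** Must the baseline be propagated along long bridges?

### 5.1 Starting from the Uniform Policy

**Corollary 1 (Take-off).** *Let $\alpha<\alpha_c$, and let $\pi_{i+1}$ be any policy fitted to $\pi_i$, starting from $\pi_0$. There is $\delta>0$ such that, eventually in the long-horizon limit, $v_{\pi_i}\ge\delta\varepsilon^{3/2}$ for some $i=O(\log(n\varepsilon^3))$.*

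The chance records of a random walk are enough to start the process. A logarithmic number of refits then reaches the order of speed in Theorem 1(ii).

### 5.2 The Role of Bridges

Anonymous (2026, Appendix G.5.1) tests a bidirectional variant and a variant without bridges. In our setting both replace $D_t$ by 1 on every transition. To separate Q2 from Q3, we also consider *$K$-truncated* injection, which keeps the forward-progress rule but sets $L_t=0$ when $D_t>K$.

**Proposition 2 (Both components are necessary).**

*(i) If $D_t$ is replaced by 1, every fitted policy is uniform.*

*(ii) For every $K$ and all $\alpha,b,c>0$, there is a reversible body on which all self-consistent policies of $K$-truncated injection satisfy $\mathbb E M_n=O(\sqrt n)$ in the long-horizon limit.*

The forward-progress rule supplies the direction, and long bridges make the threshold independent of the reversible body. Part (i) is compatible with the reported PointMaze ablation, where the baseline had a slope of its own.

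## 6 Conclusion

In the model studied here, the order of a mentor's states is enough to guide an MB-I2L observer. Bridges convert records of progress into a dense reward whose size compensates for the observer's diffusivity. The resulting feedback has a sharp threshold, which equals $2\min(b,c)$ for every reversible body and is no lower for any other. This gives one mathematical reason why the same guidance rule can serve very different embodiments. Appendix C describes the limits of the model.

## A Notation and Technical Preliminaries

Norms are sup norms, $\operatorname{osc}f=\max f-\min f$, and $P_\beta$ is the posture transition matrix. The constant $C$ may change from line to line.

**Martingale decomposition.** For a positive policy $\beta$ and a function $g$ on pairs, solving the Poisson equation gives

$$g(x)=\mu_\beta(g)+g^\beta(x)+h(u)-h(u'),\qquad \sum_a\beta(a\mid u)\,g^\beta(u,a)=0. \tag{10}$$

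Once $h$ is normalized, all terms are smooth in $\beta$. In particular $v_\beta=O(\|\beta-\pi_0\|)$, and $d^{\pi_0}=\chi$.

Uniformly over policies bounded away from zero, $\sum_{t<n}g(x_t)-n\mu_\beta(g)$ is within $O(1)$ of a martingale with bounded increments. Hence $x$ is visited $n\mu_\beta(x)+O(1)$ times in expectation, and $\mathbb E_\beta X_n=nv_\beta+O(1)$. Using $M_n\ge X_n$ and Doob's inequality,

$$v_\beta-C/n\ \le\ m_\beta\ \le\ (v_\beta)_++C/\sqrt n. \tag{11}$$

For $\beta$ near $\pi_0$ and $n$ large, the martingale part of $X_n$ has second moment at least $\sigma^2n/2$ and fourth moment $O(n^2)$. By Hölder's inequality its absolute value has mean $\Omega(\sqrt n)$, and so does its positive part. Since $M_n\ge(X_n)_+$,

$$m_\beta\ge\frac1{C\sqrt n}-(-v_\beta)_+ . \tag{12}$$

**The function $\psi$.** Condition (1) says that $\langle k,1\rangle=0$ and

$$\langle k,P_{\pi_0}f-f\rangle=-\langle\chi,f(u')\rangle\quad\text{for all }f.$$

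By irreducibility, $P_{\pi_0}-I$ has the constants as its kernel and the mean-zero functions as its range. The right side vanishes on constants, so $k$ exists and is unique. By (1) and (10), every $g$ satisfies

$$\langle g^{\pi_0},\chi\rangle=\langle g^{\pi_0},\psi\rangle=\langle g,\psi\rangle. \tag{13}$$

In a reversible body, $\mu_{\pi_0}$ is uniform and $\chi(\bar x)=-\chi(x)$. Thus $\langle\chi,f(u')\rangle=-\langle\chi,f(u)\rangle=0$, and $k=0$.

**Diffusive limits.** We use the martingale invariance principle (Ethier & Kurtz, 1986, Theorem 7.1.4) in the following form. Suppose a sequence of martingales has uniformly bounded increments, and its predictable covariance at time $\lfloor Js\rfloor$, divided by $J$, tends in probability to $s\Sigma$. Then, with time scaled by $J$ and space by $\sqrt J$, it converges in law to Brownian motion with covariance $\Sigma$.

For the martingales in (10) with $\beta\to\pi_0$, the hypothesis follows by applying (10) to the conditional covariances. The maximal Azuma–Hoeffding inequality gives Gaussian tails for the rescaled maxima, and hence the uniform integrability used below.

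## B Proofs

### B.1 Response of the Actor

**Lemma 1 (Linear response).** *Let $\pi$ be soft-optimal for a reward equal to a constant plus $\alpha\eta$. There is $C$, depending only on the body, such that $\|\log(A\pi)\|\le C\|\eta\|$ and, if $\|\eta\|\le1$,*

$$|v_\pi-\langle\eta,\psi\rangle|\le C\|\eta\|\,(\|\eta\|+\varepsilon).$$

*Proof.* After subtracting a constant and dividing by $\alpha$, the soft value function satisfies

$$\tilde V(u)=\log\frac1A\sum_a e^{\eta(u,a)+\gamma\tilde V(u')}.$$

This gives $\varepsilon\|\tilde V\|\le\|\eta\|$. Jensen's inequality then gives $\tilde V\ge P_{\pi_0}\tilde V-2\|\eta\|$. Stopping the uniform chain when it hits a maximizer of $\tilde V$ shows that $\operatorname{osc}\tilde V\le C\|\eta\|$.

Put $f=\tilde V-\min\tilde V$ and $\ell=\log(A\pi)$. Then

$$\ell(x)=\eta(x)+f(u')-f(u)-\varepsilon\min\tilde V-\varepsilon f(u').$$

This proves the first claim. By (1), it also gives $\langle\ell,\psi\rangle=\langle\eta,\psi\rangle+O(\varepsilon\|\eta\|)$.

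Now let $\|\eta\|\le1$. Since $A^{-1}\sum_ae^{\ell(u,a)}=1$, we have $\sum_a\ell(u,a)=O(\|\eta\|^2)$, so $\langle\ell,k\rangle=O(\|\eta\|^2)$. Also $\mu_\pi-\mu_{\pi_0}=O(\|\eta\|)$. Therefore

$$v_\pi=\mu_\pi(\chi)=\sum_u\mu_\pi(u)\,\frac1A\sum_a\big(e^{\ell(u,a)}-1\big)\chi(u,a)=\langle\ell,\chi\rangle+O(\|\eta\|^2).$$

The second claim follows from $\psi=\chi+k$. ∎

**Lemma 2 (A priori bounds).** *For fixed $\alpha$ and $b$, every fitted policy satisfies $0\le W\le b$ and*

$$\|\zeta\|+\|\pi-\pi_0\|+\operatorname{osc}W\le C\varepsilon,$$

*uniformly in $\beta$ and $n$.*

*Proof.* Since $\zeta\ge0$, (6) gives $W\ge0$, and then $\zeta\le b$. By (4), $\zeta(x)+\gamma W(u')\le\max(b,\gamma W(u'))$. Evaluating (6) at a maximizer of $W$ gives $W\le b$.

By Lemma 1, $\pi$ is bounded away from zero independently of $\gamma$, and hence so is $\mu_\pi$. Averaging (6) gives

$$\mu_\pi(\zeta)=\varepsilon\,\mu_\pi(W)\le\varepsilon b. \tag{14}$$

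Thus $\|\zeta\|\le C\varepsilon$, and Lemma 1 gives $\|\pi-\pi_0\|\le C\varepsilon$. Finally, (6) gives $\|W-P_\pi W\|\le C\varepsilon$. The stopping argument of Lemma 1, now under $\pi$, bounds $\operatorname{osc}W$. ∎

### B.2 Windows Before Records

**Lemma 3 (Record windows).** *Consider any sequence with $J\to\infty$, $\beta\to\pi_0$ and $v_\beta\sqrt J\to0$, with arbitrary episode lengths $n$. Let $g\to g_0$ satisfy $\mu_\beta(g)=0$. Then*

$$\mathbb E_\beta\sum_{t<n}\mathbf 1\{D_t\le J\}=\Big(\frac{2z_0}{\sigma}+o(1)\Big)\sqrt J\ \mathbb E_\beta M_n+O(J), \tag{15}$$

$$\mathbb E_\beta\sum_{t<n}\mathbf 1\{D_t\le J\}\,g(x_t)=\Big(\frac{2\langle g_0,\psi\rangle}{\sigma^2}+o(1)\Big)\mathbb E_\beta M_n+O(J). \tag{16}$$

*The constants in $O(J)$ depend only on the body and a bound on $g$.*

*Proof.* Continue the trajectory past time $n$, and put $I_t=\mathbf 1\{M_{t+J}>M_t\}$. This equals $\mathbf 1\{D_t\le J\}$ except in the last $J$ steps. Over any $J$ steps the expected increase of $M$ is $O(\sqrt J)$. At a cost of $O(J)$, we may therefore use $I_t$ and assume that $J$ divides $n$.

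Split time into blocks of length $J$. The pair $(M_t-X_t,u_t)$ is a Markov chain. Consider one block, shift its start to time 0, and condition on its initial posture and its rescaled deficit $r=(M_0-X_0)/(\sigma\sqrt J)$. Let $r'$ be the rescaled deficit at time $J$, and define

$$\mathsf A=\frac1J\sum_{t<J}I_t,\qquad \mathsf G=\frac1{\sqrt J}\sum_{t<J}I_t\,g(x_t),\qquad \mathsf M=\frac{M_J-M_0}{\sigma\sqrt J}.$$

*Step 1: the limit of one block.* Take a subsequence on which $r$ converges, and call the limit $r$ as well. By the invariance principle and (13),

$$\Big(\frac{X_{\lfloor Js\rfloor}-X_0}{\sigma\sqrt J},\ \frac1{\sqrt J}\sum_{t<Js}g(x_t)\Big)_{0\le s\le2}\ \Longrightarrow\ (B_s,Y_s)_{0\le s\le2}.$$

The limit is a possibly degenerate planar Brownian motion with covariation $[B,Y]_s=\theta s$, where $\theta=\langle g_0,\psi\rangle/\sigma$. By Skorokhod representation we may take the convergence to be almost sure and uniform. Put

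$$S_s=\max\Big(r,\max_{[0,s]}B\Big),\qquad R_s=S_s-B_s,\qquad \hat I_s=\mathbf 1\{S_{s+1}>S_s\}.$$

For fixed $s$, the tie $\max_{[s,s+1]}B=S_s$ has probability zero. Hence, almost surely, $I_{\lfloor Js\rfloor}\to\hat I_s$ for almost every $s\in[0,1]$.

If $I$ vanishes at two times in a block, the two corresponding windows overlap and $M$ is constant on their union. So the zero set of $I$ in the block is an interval. The same holds for $\hat I$ on $[0,1]$. Thus $\int_0^1\hat I\,dY$ is defined pathwise, as $Y_1$ minus the increment of $Y$ over that interval. Likewise $|\mathsf G|$ is at most three times the largest rescaled partial sum of $g$ in absolute value.

The zero intervals converge in measure, so either their endpoints converge or their lengths tend to zero. It follows that

$$(\mathsf A,\mathsf G,\mathsf M,r')\to\Big(\int_0^1\hat I_s\,ds,\ \int_0^1\hat I\,dY,\ S_1-r,\ R_1\Big)$$

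almost surely and in $L^1$.

*Step 2: Brownian identities.* Let $p(y)=\Pr(|B_1|>y)$ for $y\ge0$. By the reflection principle, the conditional mean of $\hat I_s$ given the past of $(B,Y)$ is $p(R_s)$. Therefore

$$\mathbb E\int_0^1\hat I_s\,ds=\mathbb E\int_0^1p(R_s)\,ds .$$

The right-endpoint sums $\sum_j\hat I_{s_{j+1}}(Y_{s_{j+1}}-Y_{s_j})$ converge to $\int_0^1\hat I\,dY$ and are dominated by $3\max|Y|$. Their expectations equal

$$\sum_j\mathbb E\big[(p(R_{s_{j+1}})-p(R_{s_j}))(Y_{s_{j+1}}-Y_{s_j})\big].$$

By Itô's formula, $p(R)$ is $-\int p'(R)\,dB$ plus a process whose total variation is square-integrable. The contribution of the latter vanishes with the mesh, by Cauchy–Schwarz. Hence

$$\mathbb E\int_0^1\hat I\,dY=\theta\,\mathbb E\int_0^1\big(-p'(R_s)\big)\,ds .$$

For $q\in\{p,-p'\}$, define $\Psi_q(y)=2\int_y^\infty(z-y)q(z)\,dz$. Then $\Psi_q''=2q$ and $\Psi_q'(0)=-2\int_0^\infty q$. Since $S$ increases only when $R=0$, Itô's formula gives

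$$\mathbb E\int_0^1q(R_s)\,ds=2\Big(\int_0^\infty q\Big)\mathbb E(S_1-r)+\mathbb E\Psi_q(R_1)-\Psi_q(r).$$

Here $\int_0^\infty p=z_0$ and $\int_0^\infty(-p')=1$. Together with Step 1, this shows that

$$\Delta_1=\mathbb E\big[\mathsf A-2z_0\mathsf M-\Psi_p(r')+\Psi_p(r)\big],$$

$$\Delta_2=\mathbb E\big[\mathsf G-\theta\big(2\mathsf M+\Psi_{-p'}(r')-\Psi_{-p'}(r)\big)\big]$$

tend to zero, uniformly over postures and bounded ranges of $r$.

*Step 3: large deficits.* Unless $X$ rises by $r\sigma\sqrt J/2$ within $2J$ steps, we have $\mathsf A=\mathsf G=\mathsf M=0$ and $r'\ge r/2$. Such a rise has probability at most $Ce^{-r^2/C}$. The three variables have bounded second moments, and each $\Psi_q$ is bounded with Gaussian decay. Cauchy–Schwarz gives $|\Delta_1|+|\Delta_2|\le Ce^{-r^2/C}$. Combining this with Step 2,

$$|\Delta_1|+|\Delta_2|\le o(1)\,e^{-r}\quad\text{uniformly in }r\ge0. \tag{17}$$

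*Step 4: summing over blocks.* Let $\Phi(y)=e^{-y}$ for $y\ge0$ and $\Phi(y)=1-y$ for $y<0$. This function is convex and 1-Lipschitz. With $\xi=(X_J-X_0)/(\sigma\sqrt J)$ we have $r'=r-\xi+\mathsf M$, so

$$\Phi(r')\ge\Phi(r-\xi)-\mathsf M\ge e^{-r}\big(1+\xi+e^{-1}\mathbf 1\{\xi\le-1\}\big)-\mathsf M .$$

From every posture, $\mathbb E\xi\to0$ and $\Pr(\xi\le-1)\to\Pr(B_1\le-1)>0$. Hence, eventually, $e^{-r}\le C\,\mathbb E[\Phi(r')-\Phi(r)+\mathsf M]$. Summing over the blocks, with initial deficits $r_i$, gives

$$\sum_i\mathbb Ee^{-r_i}\le C\big(1+\mathbb E_\beta M_n/\sqrt J\big).$$

Now sum (17) over the blocks. The $\Psi$ terms telescope to $O(1)$, and the $\mathsf M$ terms add up to $M_n/(\sigma\sqrt J)$. Multiplying the two resulting identities by $J$ and by $\sqrt J$ gives (15) and (16). ∎

### B.3 Proof of Proposition 1

Lemma 2 gives the subsequence, and shows that $\beta-\pi_0=O(\varepsilon)$ in both cases. Define

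$$f(j)=\phi(b\gamma^j-\gamma\min W),\qquad a_J=f(J)-f(J+1)\in[0,b\varepsilon\gamma^J].$$

Then $f(D_t)=\sum_{J\ge1}a_J\mathbf 1\{D_t\le J\}$.

An episode has at most $M_n$ records, so each finite value of $D_t$ occurs at most $M_n$ times. In particular,

$$\sum_{t<n}\mathbf 1\{D_t\le J\}\le JM_n. \tag{18}$$

Set $J_0=\lceil\varepsilon^{-1/4}\rceil$ and $J_1=\lceil\varepsilon^{-3/2}\rceil$. The sum of $Ja_J$ over $J\notin[J_0,J_1]$ tends to zero. By (18), those values of $J$ contribute $o(nm)$ to $\mathbb E\sum_tf(D_t)$.

For $J\in[J_0,J_1]$ we have $v_\beta\sqrt J=O(\varepsilon^{1/4})$. Lemma 3 applies to every sequence of such $J$, and so holds uniformly on this range. Summation by parts and dominated convergence give

$$\sum_{J=J_0}^{J_1}a_J\to\phi(b-w),\qquad \sum_{J=J_0}^{J_1}a_J\sqrt{\varepsilon J}\to\mathcal I:=\int_0^\infty\phi(be^{-y^2}-w)\,dy,\qquad \sum_JJa_J=O(1/\varepsilon).$$

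We next compare $L_t$ with $f(D_t)$. Since $\operatorname{osc}W\le C\varepsilon$,

$$|L_t-f(D_t)|\le C\varepsilon\,\mathbf 1\{D_t\le J_1\}+b\gamma^{D_t}\mathbf 1\{D_t>J_1\}.$$

By (15) and the count of records, the expected sum of these errors is $o(nm)+O(\varepsilon^{-1/2})$. Summing (15) with weights $a_J$ now gives

$$\bar\zeta=\frac{m}{\sigma\sqrt\varepsilon}\big(2z_0\mathcal I+o(1)\big)+O\Big(\frac1{n\varepsilon}\Big). \tag{19}$$

For a pair $x$, take $g_x=\mathbf 1_x/\mu_\beta(x)-1$. Its limit has inner product $\psi(x)$ with $\psi$. By (5),

$$\frac1n\,\mathbb E_\beta\sum_{t<n}L_t\,g_x(x_t)=\big(1+O(1/n)\big)\zeta(x)-\bar\zeta. \tag{20}$$

Summing (16) with weights $a_J$ therefore gives

$$\zeta(x)-\bar\zeta=\Big(\frac{2\phi(b-w)\psi(x)}{\sigma^2}+o(1)\Big)m+O\Big(\frac1{n\varepsilon}\Big). \tag{21}$$

It remains to absorb the error $1/(n\varepsilon)$, which is $o(n^{-1/2})$. If $v_\beta\ge0$, (12) gives $m=\Omega(n^{-1/2})$. If $\beta=\pi$, then (21) and Lemma 1 give $|v_\beta|\le Cm+o(n^{-1/2})$, and (12) gives the same conclusion. Thus $1/(n\varepsilon)=o(m)$, which proves (7).

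Apply Lemma 1 with $\eta=(\zeta-\bar\zeta)/\alpha$, whose norm is both $O(m)$ and $O(\varepsilon)$. With (2), this proves (8). Finally, (14) and (7) give $\varepsilon\mu_\pi(W)=\bar\zeta+O(m)$. Substituting (19) proves (9). ∎

### B.4 Proof of Theorem 1

It suffices to identify the limits along subsequences as in Proposition 1. Put $\rho=2\Lambda\phi(b-w)/\alpha$, so that $v_\pi=(\rho+o(1))m$. The left inequality in (11), with $m=\Omega(n^{-1/2})$, forces $\rho\le1$.

Suppose that $\rho<1$. The right inequality in (11) gives $m=O(n^{-1/2})=o(\varepsilon^{3/2})$. Then (9) gives $w=0$, so $\rho=\alpha_c/\alpha$.

*(i)* If $\alpha>\alpha_c$, then $\rho\le\alpha_c/\alpha<1$ and the preceding paragraph applies. Pass to a subsequence on which $v_\pi\sqrt n/\sigma\to\lambda$. The invariance principle gives $X_{\lfloor ns\rfloor}/(\sigma\sqrt n)\Rightarrow B_s+\lambda s$, and by uniform integrability

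$$m\sqrt n/\sigma\to\mathbb E\max_{s\le1}(B_s+\lambda s).$$

By (8), $\lambda$ solves the stated equation. Its right side is a contraction in $\lambda$ with constant $\alpha_c/\alpha$, so the solution is unique.

*(ii)* If $\alpha<\alpha_c$, then $\rho<1$ would imply $\rho=\alpha_c/\alpha>1$. Hence $\rho=1$, which means

$$\phi(b-w)=\frac{\alpha}{2\Lambda}\in\big(0,\min(b,c)\big).$$

So $w=b-\alpha/(2\Lambda)$, clipping is inactive in (9), and the integral there is positive. Equation (9) now determines the limit of $m/(\sigma\varepsilon^{3/2})$. We have $v_\pi\sim m$, and $X_n-nv_\pi$ has $L^2$ norm $O(\sqrt n)=o(n\varepsilon^{3/2})$. This proves (ii). ∎

### B.5 Proof of Theorem 2

We first extract from Lemma 3 a modulus that depends only on the body. For fixed $J\ge0$, let $\omega(J)$ be the supremum of

$$\limsup\ \max_x\left|\frac{\mathbb E_\beta\sum_{t<n}\mathbf 1\{D_t\le J\}\,g_x(x_t)}{\mathbb E_\beta M_n}-\frac{2\psi(x)}{\sigma^2}\right|$$

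over all sequences with $\beta\to\pi_0$ and $\mathbb E_\beta M_n\to\infty$. By (18), $\omega(J)\le C(J+1)$.

Moreover, $\omega(J)\to0$. Otherwise, for arbitrarily large $J$ we could select terms with $\|\beta-\pi_0\|\le1/J$, with $\mathbb E_\beta M_n\ge J^2$, and with error bounded away from zero. This would contradict (16). Hence

$$\omega^*(\varepsilon):=\inf_{K\ge1}\Big(\varepsilon\sum_{J<K}\omega(J)+\sup_{J\ge K}\omega(J)\Big)\to0\quad\text{as }\varepsilon\to0.$$

Now fix $\gamma,\alpha,b,c$, and suppose that the conclusion fails along a sequence $n\to\infty$. The policies are bounded away from zero by Lemma 1, so (11) gives $m\to0$.

The count of records gives $\sum_tL_t\le bM_n/\varepsilon$. Thus $\zeta$, $W$, $\pi-\pi_0$ and $v_\pi$ are all $O(m)$, with constants depending on the fixed parameters. By (12), $nm\to\infty$. Also

$$\sum_{t<n}\big|L_t-\phi(b\gamma^{D_t})\big|\le M_n\sum_{j\ge1}\min(\|W\|,b\gamma^j)=o(1)\,M_n .$$

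Put $a_J=\phi(b\gamma^J)-\phi(b\gamma^{J+1})$ for $J\ge0$. These nonnegative weights sum to $\phi(b)=\min(b,c)$ and have a finite first moment. Each is at most $\varepsilon\phi(b)$, because $\phi(\gamma y)\ge\gamma\phi(y)$ for $y\ge0$. Using (20), and (18) to dominate the series, we obtain

$$\limsup_n\Big\|\frac{\zeta-\bar\zeta}{m}-\frac{2\phi(b)}{\sigma^2}\psi\Big\|\le\sum_Ja_J\,\omega(J)\le\phi(b)\,\omega^*(\varepsilon).$$

Lemma 1 now gives

$$\liminf_n\frac{v_\pi}{m}\ge\frac{\alpha_c}{\alpha}\big(1-C\omega^*(\varepsilon)-C\varepsilon\big),$$

where $C$ depends only on the body. Choose $\gamma_0$ so that the last factor exceeds $1-\delta$ for all $\gamma\ge\gamma_0$. Then $\liminf v_\pi/m>1$. Since $nm\to\infty$, this contradicts (11). ∎

### B.6 Proof of Corollary 1

Write $v_i$ and $m_i$ for the drift and record rate of $\pi_i$. By Lemma 2, $\pi_i-\pi_0=O(\varepsilon)$ uniformly in $i$. Fix $\rho\in(1,\alpha_c/\alpha)$.

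Along any sequence with $v_i\ge0$ and $m_i\le2\delta\varepsilon^{3/2}$, (9) gives $w\le C\delta$ for every subsequential limit. Choose $\delta$ so small that $2\Lambda\phi(b-C\delta)/\alpha>\rho$. By (8), sufficiently far along the long-horizon limit and for every $i$,

$$v_i\ge0\ \text{ and }\ m_i\le2\delta\varepsilon^{3/2}\quad\Longrightarrow\quad v_{i+1}\ge\rho\,m_i .$$

We have $v_0=0$ and $m_0=\Omega(n^{-1/2})$ by (12). Also $m_{i+1}\ge v_{i+1}-C/n$ by (11). So $m_i$ grows geometrically, and exceeds $2\delta\varepsilon^{3/2}$ within $O(\log(n\varepsilon^3))$ rounds. At that round, (11) gives $v_i\ge m_i-C/\sqrt n\ge\delta\varepsilon^{3/2}$. ∎

### B.7 Proof of Proposition 2

*(i)* Equation (6) becomes $W=P_\pi F(W)$, where $F(y)=\gamma y+\phi(\gamma b-\gamma y)$ acts coordinatewise. The map $F$ is a $\gamma$-contraction of $\mathbb R$. The equation therefore has a unique solution, namely the constant equal to the fixed point of $F$. Thus $\zeta$ is constant, and $\pi=\pi_0$ by Lemma 1.

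*(ii)* Take postures $\mathbb Z/N\mathbb Z$ with $N\ge3$ and $N>K\phi(b)/\alpha$. Let the actions be $a=\pm1$, with $u'=u+a$. The move from $N-1$ to $0$ has displacement 1, its inverse has displacement $-1$, and all other moves have displacement 0. This body is reversible, and $\psi=\chi=a/N$.

The proof of Lemma 2 is unaffected by truncation, so $\|\zeta\|=O(\varepsilon)$ and $\pi\to\pi_0$. By (18), $\sum_tL_t\le K\phi(b)M_n$. Hence

$$\langle\zeta,1\rangle\le(1+o(1))K\phi(b)\,m,\qquad \|\zeta\|=O(m).$$

Lemma 1 with $\eta=\zeta/\alpha$ gives

$$|v_\pi|\le\Big(\frac{K\phi(b)}{N\alpha}+o(1)\Big)m .$$

The limiting coefficient is less than 1, so (11) gives $m=O(n^{-1/2})$. ∎

## C Discussion and Limitations

The model keeps the sample-wise maximum, clipping, the current actor's entropy-to-go, and the exclusion of unfinished bridges. It idealizes the rest of training. The temperature is fixed, replay averages are exact, and the critic is a table that omits position and time and bootstraps through the episode cutoff. The mentor's track is straight, and every observer state has an assigned mentor state. Bodies with stochastic dynamics, irrecoverable falls, or drift under random actions are not covered.

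The results are asymptotic. Reversible bodies share the limiting threshold, but the horizon needed to approach it depends on the body, and we give no rate. The condition $n\gg(1-\gamma)^{-3}$ ensures that the steady motion of Theorem 1(ii) dominates diffusion. The experiments of Anonymous (2026) use shorter episodes and sloped baselines, so our theorems describe a mechanism of their method and do not predict their learning curves. We report no experiments.

We do not treat the critical case $\alpha=\alpha_c$. Corollary 1 shows that repeated refitting leaves the diffusive regime, but we have not shown that it converges to a self-consistent policy.
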